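# THE EXACT THRESHOLD FOR FAST APPROXIMATIONS OF THE JOINT SPECTRAL RADIUS FROM MATRIX-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel and Nesterov approximate the joint spectral radius of $m$ matrices with relative quality $1/\sqrt m$ by a semidefinite lifting, and with quality $1/m$ by a plain sum when the matrices are non-negative. We show that both constants are exact thresholds for algorithms that access the $n\times n$ matrices through matrix-vector products.

Fix $m\ge2$ and $0<\mu<1$. The task is to distinguish sets of joint spectral radius at least one from sets whose products of each length $k$ have norm at most $n^3\mu^k$. For $\mu<1/\sqrt m$, a randomized algorithm does this with $O(\ln n)$ products $A_ix$. For every $\mu>1/\sqrt m$, any randomized algorithm needs $\Omega(n)$ such products. It needs $\Omega(n^{1/8})$ products even if it may also multiply by the transposes. For non-negative matrices, the threshold between logarithmic and polynomial cost is $1/\sqrt m$ for randomized algorithms and $1/m$ for deterministic ones. The lower bounds allow adaptivity and exact arithmetic, and use no complexity hypothesis.

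## 1. Introduction

The worst-case growth rate of the switched linear system

$$x_{k+1}=A_{i_k}x_k,\qquad i_k\in\{1,\dots,m\},\quad x_0\in\mathbb R^n,$$

is the *joint spectral radius* $\rho$ of the matrices $A_1,\dots,A_m$ [16]. An estimate $\xi$ has *relative quality* $\mu$ if $\mu\xi\le\rho\le\xi$. Blondel and Nesterov [6] proved that the operator $\mathcal B(X)=\sum_iA_iXA_i^\top$ satisfies

$$m^{-1/2}\rho(\mathcal B)^{1/2}\le\rho\le\rho(\mathcal B)^{1/2}.\tag{1.1}$$

For non-negative matrices they showed that $\rho(\sum_iA_i)$ has quality $1/m$. Passing to $l$th Kronecker powers improves these constants to $m^{-1/(2l)}$ and $m^{-1/l}$, at the price of a much larger dimension; see also [14]. Their paper ends by asking whether the structure of these powers can be exploited computationally.

For one large matrix, the usual way to estimate a growth rate is the power method, which needs only a few matrix-vector products. We ask what quality any method of this kind can achieve for a set of matrices. As with the power method, some bound on transient growth is needed, and we allow a polynomial one.

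> **Problem $P(\mu)$.** It is known that either $\rho\ge1$, or every product of $k$ of the matrices has norm at most $n^3\mu^k$, for all $k$. Decide which.

Any estimate of quality greater than $\mu$ solves $P(\mu)$, by comparison with 1. The table gives our bounds on the number of matrix-vector products. Here $m\ge2$ and $\mu=m^{-1/p}\in(0,1)$ are fixed.

| Matrices | Algorithms | Threshold | $\mu$ below it | $\mu$ above it |
|---|---|---|---|---|
| general | randomized, $A_ix$ only | $1/\sqrt m$ | $O(\ln n)$ | $\Theta(n)$ |
| general | randomized, $A_ix$ and $A_i^\top x$ | $1/\sqrt m$ | $O(\ln n)$ | $\Omega(n^{1/8})$ |
| non-negative | randomized, $A_ix$ and $A_i^\top x$ | $1/\sqrt m$ | $O(\ln n)$ | $\Omega(n^{1-2/p}/\ln^2n)$ |
| non-negative | deterministic, $A_ix$ and $A_i^\top x$ | $1/m$ | $O(\ln n)$ | $\Omega(n^{1-1/p}/\ln n)$ |

The first two lower bounds are the main results. Their exponents do not depend on the distance to the threshold, so the cost jumps. For two matrices and products $A_ix$, the value $\mu=0.70$ takes logarithmically many products. The value $\mu=0.71$ takes as many, up to a constant factor, as reading both matrices.

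Earlier negative results are of a different kind. The NP-hardness theorem of [19] concerns qualities tending to one. An example from [4] shows that $1/\sqrt2$ is exact for the ellipsoidal bound, and [1] bounds the size of Lyapunov functions such as those of [2, 13]. Both concern particular certificates. The black-box approach of [11] gives guarantees from sampled trajectories. Lower bounds on matrix-vector products are known for problems involving a single matrix [7, 18]. We have found no published result that determines the best quality in this model for the joint spectral radius. An unconditional answer is of added interest because several standard hypotheses of fine-grained complexity have recently been reported false; see the introduction of [8].

Several of our tools are borrowed. The randomized upper bound uses a tensor-train random projection [15]. The exponent $1-2/p$, and the idea of hiding one large entry, come from the theory of frequency moments [3, 5]. Hiding a low-rank matrix in Gaussian noise follows [18]. Random rotations that confine an algorithm to a linear span, and Chebyshev spectra that resist polynomial filtering, belong to the tradition of [12]; see also [9].

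**Contents.** Section 2 defines the model and the unstable system that we hide. Section 3 proves the upper bounds, and Section 4 treats non-negative matrices. Section 5 proves the linear lower bound, and Section 6 the bound with transposes. Section 7 returns to the higher liftings.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a word $v=v_1\dots v_k$ we put $|v|=k$ and $A_v=A_{v_k}\cdots A_{v_1}$. Implied constants may depend on $m$ and $\mu$. An event holds *w.h.p.* if its probability tends to one with the dimension. We write $X=O_P(a)$ if $X/a$ is bounded in probability.

## 2. Definitions and basic tools

Recall that $\rho=\inf_{k\ge1}\max_{|v|=k}\|A_v\|^{1/k}$. Call a set *$(\mu,\kappa)$-stable* if $\|A_v\|\le\kappa\mu^{|v|}$ for all words $v$.

A *forward query* returns $A_ix$, and a *backward query* returns $A_i^\top x$, for $i$ and $x$ chosen by the algorithm. Answers are exact, and arbitrary measurable computations are allowed between queries. A randomized algorithm must be correct with probability at least $2/3$ on every admissible input. We count queries in the worst case.

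For the randomized lower bounds we construct two random inputs, indexed by $b\in\{0,1\}$, which fall w.h.p. on opposite sides of $P(\mu)$. An algorithm fails if the total variation distance between its two output distributions tends to zero. Matrices of dimension less than $n$ are padded with zeros.

We use two standard facts. First, the singular values of an $r\times s$ standard Gaussian matrix, $r\ge s$, lie in

$$[\sqrt r-\sqrt s-t,\ \sqrt r+\sqrt s+t]\tag{2.1}$$

with probability at least $1-2e^{-t^2/2}$ [10].

Second, adaptive queries leave the unexplored part of a random matrix fresh. For a Gaussian matrix, the block between the orthogonal complements of the forward and the backward queries is Gaussian and independent of the past. For a Haar orthogonal matrix queried forward, a unit vector orthogonal to the earlier queries has an image that is uniform on the unit sphere orthogonal to the earlier answers.

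Our unstable system is a cycle with random labels. Given an integer $d$ and a constant $\lambda>1$, put $T=\lceil\ln^2d\rceil$. Choose a word $w=w_0\dots w_{T-1}$ uniformly at random, and define $T\times T$ matrices by

$$D_ie_t=\lambda\,\delta_{i,w_t}\,e_{t+1},\qquad t\in\mathbb Z/T\mathbb Z.\tag{2.2}$$

Then $\|D_i\|\le\lambda$ and $D_we_0=\lambda^Te_0$, so their joint spectral radius is $\lambda$. The next lemma explains the constant $\sqrt m$: below it, a linear recursion that does not know $w$ amplifies the cycle only polynomially.

**Lemma 1.** *Fix $\beta>0$ with $\lambda\beta<\sqrt m$. Let $C_1,\dots,C_m$ be $R\times R$ matrices, $R\le d$, which do not depend on $w$ and satisfy $\sum_iC_i^\top C_i\preceq\beta^2I$. Put $\mathcal F(S)=\sum_iD_iSC_i$. Then $I-\mathcal F$ is invertible w.h.p., and*

$$\|(I-\mathcal F)^{-1}\|_F=O_P(\sqrt{TR}),$$

*uniformly in the $C_i$. The same holds with $D_i^\top$ in place of $D_i$.*

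*Proof.* The matrix of $\mathcal F^k$ is $\sum_{|v|=k}D_v\otimes(C_{v_1}\cdots C_{v_k})^\top$. The matrices $D_v$ in this sum have disjoint supports, and $\mathbb E\|D_v\|_F^2=T\lambda^{2k}m^{-k}$ for $k\le T$. Also $\sum_v\|C_{v_1}\cdots C_{v_k}\|_F^2\le R\beta^{2k}$. With $\theta=\lambda\beta/\sqrt m<1$ we get

$$\mathbb E\|\mathcal F^k\|_F^2\le TR\,\theta^{2k},\qquad 0\le k\le T.$$

In particular $\|\mathcal F^T\|\le1/2$ w.h.p. Now use $(I-\mathcal F)^{-1}=(I-\mathcal F^T)^{-1}\sum_{k<T}\mathcal F^k$. Transposing the $D_i$ only reverses the cycle. □

## 3. Semidefinite lifting from a few products

The operator $\mathcal B$ can be iterated on random matrices of constant rank, so it never has to be formed.

**Theorem 1.** *Let $0<\epsilon\le1$ and $\kappa\ge1$.*

1. *A randomized algorithm with $O(m\epsilon^{-2}\ln(2n\kappa))$ forward queries returns $\xi$ such that, with probability at least $4/5$, we have $\xi\ge\rho$, and also $\xi\le e^\epsilon\sqrt m\,\mu$ if the input is $(\mu,\kappa)$-stable.*
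2. *For non-negative matrices, a deterministic algorithm with $O(m\epsilon^{-1}\ln(2n\kappa))$ forward queries returns $\xi\ge\rho$, with $\xi\le e^\epsilon m\mu$ if the input is $(\mu,\kappa)$-stable.*

*Proof.* 1. Put $r=\lceil2+4/\epsilon\rceil$ and $L=\lceil\epsilon^{-1}\ln(100n\kappa^2)\rceil$. Let $X_0\in\mathbb R^{n\times r}$ and $\Omega_{t,i}\in\mathbb R^{r\times r}$ have independent $N(0,1/r)$ entries. With $mrL$ queries compute

$$X_{t+1}=\sum_iA_iX_t\Omega_{t,i},\qquad 0\le t<L.$$

Put $\Phi=\sum_{|v|=L}\|A_v\|_F^2$ and $\Phi_t=\sum_{|v|=L-t}\|A_vX_t\|_F^2$. The algorithm knows $\Phi_L=\|X_L\|_F^2$ and returns

$$\xi=\big[10\,(1-2/r)^{-L-1}\Phi_L\big]^{1/(2L)}.$$

If $\Phi=0$, then $\xi=\rho=0$. Assume $\Phi>0$.

Given $X_t$, the columns of $X_{t+1}$ are independent centered Gaussian vectors with covariance $\mathcal B(X_tX_t^\top)/r$. Hence $\Phi_{t+1}/\Phi_t$ is conditionally a convex combination of variables $\chi_r^2/r$. Its mean is 1, and by convexity its inverse has mean at most $r/(r-2)$. The same holds for $\Phi_0/\Phi$. Markov's inequality, applied to $\Phi_L$ and to $1/\Phi_L$, gives with probability at least $4/5$

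$$\tfrac1{10}(1-2/r)^{L+1}\Phi\le\Phi_L\le10\,\Phi.$$

We always have $\Phi\ge\rho^{2L}$, and stability gives $\Phi\le n\kappa^2(m\mu^2)^L$. Since $(1-2/r)^{-1}\le e^{\epsilon/2}$, both claims follow.

2. Let $\mathbf 1$ be the vector of ones, and let $L=\lceil\epsilon^{-1}\ln(2n\kappa)\rceil$. Return $\xi=\langle\mathbf 1,(\sum_iA_i)^L\mathbf 1\rangle^{1/L}$ and use $\|A_v\|\le\langle\mathbf 1,A_v\mathbf 1\rangle\le n\|A_v\|$. □

This proves the logarithmic entries of the table. For $(\rho,\kappa)$-stable sets, the two estimates have relative qualities $e^{-\epsilon}/\sqrt m$ and $e^{-\epsilon}/m$.

## 4. Non-negative matrices

**Theorem 2.** *Let $m\ge2$ and $\mu=m^{-1/p}$. Suppose that an algorithm solves $P(\mu)$ for non-negative matrices with $q$ forward and backward queries.*

1. *If it is deterministic and $p>1$, then $q=\Omega(n^{1-1/p}/\ln n)$.*
2. *If it is randomized and $p>2$, then $q=\Omega(n^{1-2/p}/\ln^2n)$.*

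*Proof.* Take the largest $\ell$ with $\ell m^\ell\le n$. Put $M=m^\ell=\Omega(n/\ln n)$ and $\gamma=\mu^\ell=M^{-1/p}$. Let $G$ be an $M\times M$ matrix indexed by the words $a$ of length $\ell$. On $\mathbb R^\ell\otimes\mathbb R^M$ define

$$A_i(e_t\otimes e_a)=\delta_{i,a_t}\begin{cases}e_{t+1}\otimes e_a,&1\le t<\ell,\\ e_1\otimes Ge_a,&t=\ell.\end{cases}$$

A query to $A_i$ or $A_i^\top$ can be answered with one query to $G$ or $G^\top$.

If $G$ is non-negative and some $G_{aa}\ge1$, then $A_a$ has a diagonal entry at least 1, so $\rho\ge1$. Suppose instead that all entries of $G$ lie in $[0,\gamma]$. Between two uses of $G$, the letters determine the current index $a$. Thus each nonzero entry of $A_v$ is a single product of at least $\lfloor|v|/\ell\rfloor$ entries of $G$. Since $A_v$ permutes the $\ell$ blocks, $\|A_v\|\le M\gamma^{-1}\mu^{|v|}\le n^3\mu^{|v|}$.

1. Run the algorithm on $G_0=\gamma\mathbf 1\mathbf 1^\top$, and let $Q$ be the span of all vectors submitted to $G_0$ or $G_0^\top$. Suppose that for some $a$ there is a vector $h\perp Q$ with $h_a=1$ and $|h_c|\le\gamma$ for $c\ne a$. Then $G_0+hh^\top$ is non-negative, gives the same answers, and has a diagonal entry at least 1. This contradicts correctness.

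So for each $a$ this box of vectors misses $Q^\perp$. Separation gives $x^a\in Q$ with $x^a_a=1$ and $\sum_{c\ne a}|x^a_c|<1/\gamma$. The matrix with rows $x^a$ has trace $M$, rank at most $q$, and spectral radius at most $2/\gamma$. Hence $q\ge\gamma M/2$.

2. Let $G_0$ have independent Gaussian entries with mean $\gamma/2$ and variance $\sigma^2=\gamma^2/(24\ln M)$. They all lie in $[0,\gamma]$ with probability at least $1-2/M$. Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of the runs on $G_0$ and on $G_0+e_ae_a^\top$.

Each query is a sequence of scalar linear measurements of $G$, which we orthonormalize in the Frobenius inner product. The chain rule then expresses the Kullback–Leibler divergence as $1/(2\sigma^2)$ times the expected squared norm of the projection of $e_ae_a^\top$ on the measured subspace. If $\Pi_+$ and $\Pi_-$ project on the spans of the forward and backward queries, this gives

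$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac1{2\sigma^2}\,\mathbb E_0\big(\|\Pi_+e_a\|^2+\|\Pi_-e_a\|^2\big).$$

The average of the right side over $a$ is at most $q/(2\sigma^2M)$. By correctness and Pinsker's inequality, every left side is at least a positive constant for large $M$. Thus $q=\Omega(\gamma^2M/\ln M)$. □

These exponents tend to zero at the thresholds. For general matrices we now prove bounds whose exponents do not.

## 5. Forward queries

**Lemma 2.** *Let $\Psi$ be a $d\times R$ matrix whose unit columns $\psi_j$ are generated sequentially. Suppose that, given the past, each column is either orthogonal to its predecessors or uniform on the unit sphere of a subspace of dimension at least $d/2$. Then for $0<t\le1$,*

$$\Pr\big(\|\Psi^\top\Psi-I\|>2t\big)\le2\cdot9^Re^{-dt^2/32}.$$

*Proof.* Fix a unit vector $\alpha$ and put $s_j=\sum_{k\le j}\alpha_k\psi_k$. The sequence $\|s_j\|^2-\sum_{k\le j}\alpha_k^2$ is a martingale with increments $2\alpha_j\langle s_{j-1},\psi_j\rangle$. Stop it when its absolute value first exceeds $t$. Until then $\|s_{j-1}\|^2\le2$, so the $j$th increment is conditionally subgaussian with variance parameter $16\alpha_j^2/d$. Hence $|\|\Psi\alpha\|^2-1|>t$ has probability at most $2e^{-dt^2/32}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^R$ points. □

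We place the cycle in the quotient by an invariant subspace, which is the graph of a Gaussian matrix $N$. The effect of the cycle on the answers will be the same as that of a very small change of $N$.

**Theorem 3.** *Let $m\ge2$ and $1/\sqrt m<\mu<1$. Every randomized algorithm that solves $P(\mu)$ by forward queries makes $\Omega(n)$ queries.*

*Proof.* **1. The inputs.** Put $d=\lfloor n/3\rfloor$, $K=d^2$ and $\lambda=1/\mu$. Fix $\beta>1$ with $\lambda\beta<\sqrt m$. Choose independently the cycle (2.2), Haar orthogonal $d\times d$ matrices $G_i,F_i$, and matrices $H\in\mathbb R^{d\times2d}$, $N\in\mathbb R^{2d\times d}$ with independent $N(0,1/d)$ entries. Let $Z\in\mathbb R^{2d\times T}$ be a function of $H$ with $Z^\top Z=I$ and $HZ=0$. Define

$$A_i=\begin{pmatrix}I&0\\N&I\end{pmatrix}\begin{pmatrix}G_i&KF_iH\\0&b\,ZD_iZ^\top\end{pmatrix}\begin{pmatrix}I&0\\-N&I\end{pmatrix}.\tag{5.1}$$

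For $b=1$ we have $\rho=\lambda$. For $b=0$ every product has norm at most $(1+\|N\|)^2(1+K\|H\|)$, which is $O(d^2)$ w.h.p. Thus the matrices $A_i/\lambda$ fall on the two sides of $P(\mu)$.

It remains to show that $q\le cd$ queries cannot determine $b$, for a small constant $0<c\le1/16$. We may fix the algorithm's coins. Explicitly,

$$A_i(u,x)=\big(z,\ Nz+b\,ZD_iZ^\top(x-Nu)\big),\qquad z=G_iu+KF_iH(x-Nu).\tag{5.2}$$

**2. A simulator.** The following procedure has access to $G_i,F_i,H$ and to a sequence of vectors $\eta_1,\dots,\eta_{3q}\in\mathbb R^{2d}$. It keeps a list of unit vectors in $\mathbb R^d$, called *generators*, their span $E$, and a linear map $N':E\to\mathbb R^{2d}$. Whenever $E$ grows, the Gram–Schmidt process gives a new basis vector $f_j$, and the procedure sets $N'f_j=\eta_j$.

A query $(u,x)$ to $A_i$ is handled as follows. Here $U_i$ and $Y_i$ denote the spans of the vectors $u$ and $y$ from the earlier queries to $A_i$.

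- (a) If $u\notin E$, append the normalized component of $u$ orthogonal to $E$. Then put $y=x-N'u$.
- (b) If $u\notin U_i$, append $G_i\hat u$, where $\hat u$ is the normalized component of $u$ orthogonal to $U_i$.
- (c) If $Hy\notin HY_i$, append $F_iH\hat y$. Here $\hat y\in Y_i+\mathbb Ry$ is chosen so that $H\hat y$ is the normalized component of $Hy$ orthogonal to $HY_i$.
- (d) The vector $z=G_iu+KF_iHy$ now lies in $E$. Return $(z,N'z)$.

With $\eta_j=Nf_j$ this reproduces the run for $b=0$. The $\eta_j$ are then independent $N(0,I/d)$ vectors, independent of $G_i,F_i,H,w$. Denote the joint law of all these variables by $\mathbb P_0$. Unused terms of the sequence are always filled in with independent $N(0,I/d)$ vectors.

Call a run *regular* if the generators are linearly independent and $H$ is injective on the span of all the vectors $y$. As long as the run is regular, define a linear map $\phi:E\to\mathbb R^T$ by giving it the values

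$$0,\qquad D_i\phi(\hat u),\qquad K^{-1}D_iZ^\top\hat y\tag{5.3}$$

on generators of types (a), (b), (c) respectively. By linearity, $\phi(z)=D_i(\phi(u)+Z^\top y)$ at every query. The value $\phi(f_j)$ is determined before $\eta_j$ is read.

Now supply $\eta_j=Nf_j+Z\phi(f_j)$, omitting the second term once regularity fails. Call the resulting law $\mathbb P_1$. It differs from $\mathbb P_0$ only in that $\eta_j$ has conditional mean $Z\phi(f_j)$. On a regular run we have $N'=N+Z\phi$ on $E$, and so $x-Nu=y+Z\phi(u)$. Since $HZ=0$,

$$H(x-Nu)=Hy,\qquad Nz+ZD_iZ^\top(x-Nu)=Nz+Z\phi(z)=N'z.$$

By (5.2), a regular run under $\mathbb P_1$ is exactly the run for $b=1$.

**3. The map $\phi$ is small under $\mathbb P_0$.** Given the $\eta_j$, the run uses $G_i,F_i,H$ only through forward products, and it does not use $w$. By (2.1), w.h.p. $\|Hy\|\ge\|y\|/2$ on the span of the vectors $y$.

Let $\Psi$ be the matrix of the $R\le3q$ generators. Apply Lemma 2, after extending the list to length $3q$ by orthogonal vectors. If $c$ is small enough, then w.h.p. $\|\Psi\alpha\|\ge\|\alpha\|/\beta$ for all $\alpha$. In particular the run is regular.

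If the $j$th generator is $G_i\hat u$, write $\hat u=\Psi c_j$. Let $C_i$ have these columns $c_j$, and zeros elsewhere. The vectors $\hat u$ belonging to one index $i$ are orthonormal, so

$$\sum_i\|C_i\alpha\|^2\le\beta^2\sum_i\|\Psi C_i\alpha\|^2\le\beta^2\|\alpha\|^2.$$

By (5.3), the matrix $S=\phi\Psi$ satisfies $S=\sum_iD_iSC_i+S_0$, where the columns of $S_0$ have norm at most $2\lambda/K$. Lemma 1 gives

$$\|\phi\|_F\le\beta\|S\|_F=O_P\big(\sqrt{Td}\cdot\sqrt d/K\big)=O_P(\ln d/d).$$

Let $\mathcal E$ be the event that the run is regular and $\|\phi\|_F^2\le d^{-3/2}$. We have shown that $\mathbb P_0(\mathcal E)\to1$.

**4. Conclusion.** Define $\mathbb P_1'$ like $\mathbb P_1$, but omit the means from the first step at which $\sum_j\|\phi(f_j)\|^2$ would exceed $d^{-3/2}$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1')\le\frac12d^{-1/2}$. The measures $\mathbb P_1$ and $\mathbb P_1'$ agree on $\mathcal E$. Therefore $\mathbb P_1(\mathcal E)\to1$, and the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero. By Step 2, the same holds for the algorithm's outputs for $b=0$ and $b=1$. □

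Since $mn$ queries determine all the matrices, the order of this bound is exact.

## 6. Forward and backward queries

Backward queries let an algorithm run the power method on $A_v^\top A_v$. We therefore need a different construction, one that prevents backward answers from being reused as forward queries.

Fix $1/\sqrt m<\mu<1$, and choose constants $\lambda_0>1$ and $\lambda$ with $\lambda_0/\mu<\lambda<\sqrt m$. Put $d=\lfloor n/2\rfloor$. Throughout this section we consider an algorithm with $q=o(d^{1/8})$ queries. We may assume $q\ge d^{1/9}$. Choose $\tau$ such that

$$q/\sqrt d=o(\tau),\qquad q^3\tau=o(1).\tag{6.1}$$

Let $G_i\in\mathbb R^{d\times d}$ and $Z\in\mathbb R^{d\times T}$ have independent $N(0,1/d)$ entries, independent of the cycle (2.2). Put

$$\Gamma_i=G_i+b\,ZD_iZ^\top.$$

**Lemma 3.** *There is a constant $C$ such that, w.h.p., the set $\{\Gamma_i\}$ is $(\lambda_0,C)$-stable if $b=0$, and has joint spectral radius at least $\lambda_0/\mu$ if $b=1$.*

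*Proof.* By Schultz's theorem [17], the norm of any fixed polynomial in the $G_i,G_i^\top$ converges almost surely to the norm of the same polynomial in free circular operators and their adjoints. These operators can be written as $\ell_i+(\ell_i')^*$, where the $\ell_i,\ell_i'$ are isometries with mutually orthogonal ranges. A product of $k$ of them has at most $k+1$ nonzero terms, so its norm is at most $k+1$. Choosing $k$ with $k+2\le\lambda_0^k$, we obtain w.h.p. $\|G_v\|\le C\lambda_0^{|v|}$ for all $v$.

For $b=1$, put $\epsilon_0=\|Z^\top Z-I\|$ and $\epsilon_k=\max_{|v|=k}\|Z^\top G_vZ\|$ for $k\ge1$. For $|v|=k$, Wick's formula gives $\mathbb E(\operatorname{tr}G_v)^2\le(2k)^k$, since each pairing leaves at most $k$ free indices. Also

$$\mathbb E_Z\|Z^\top G_vZ\|_F^2\le T(\operatorname{tr}G_v/d)^2+2T^2\|G_v\|^2/d.$$

There are $d^{o(1)}$ words of length at most $\sqrt{\ln d}$. Hence w.h.p. $\epsilon_k\le d^{-1/3}$ for $0\le k\le\sqrt{\ln d}$, and $\epsilon_k\le2C\lambda_0^k$ for larger $k$. It follows that $\epsilon:=\sum_k\lambda^{-k}\epsilon_k=o(T^{-2})$.

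Expand $\operatorname{tr}\Gamma_w$. Every term except $\operatorname{tr}G_w$ is the trace of a $T\times T$ cyclic product, in which factors $D_i$ are separated by $Z^\top Z$ or by matrices $Z^\top G_vZ$. Write $Z^\top Z=I+(Z^\top Z-I)$. A term is then determined by the positions and lengths of its separators other than $I$. Therefore

$$|\operatorname{tr}\Gamma_w-\operatorname{tr}D_w|\le dC\lambda_0^T+T\lambda^T\big((1+\epsilon)^T-1\big)=o(\lambda^T).$$

Since $\operatorname{tr}D_w\ge\lambda^T$, the joint spectral radius is at least $(\operatorname{tr}\Gamma_w/d)^{1/T}\ge\lambda(2d)^{-1/T}$, which tends to $\lambda$. □

Next we recall the effect of a random change of basis.

**Lemma 4.** *Let $O$ be Haar orthogonal, of dimension greater than $2k$. A run with queries $x_1,\dots,x_k$ to the matrices $O\hat A_iO^\top$ can be simulated by queries $\hat x_1,\dots,\hat x_k$ to the matrices $\hat A_i$, with $\hat x_j$ playing the role of $O^\top x_j$ in the joint distribution. The simulation draws independent standard Gaussian vectors $g_1,\dots,g_k$, and $\hat x_j$ lies in the span of $g_1,\dots,g_j$ and the earlier answers.*

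*Proof.* Reveal $O$ gradually, so that it is known on the span of the earlier queries to, and answers from, the $\hat A_i$. The new component of $x_j$ is sent by $O^\top$ to a uniformly random direction orthogonal to that span. Use the direction of the projection of $g_j$ on the orthogonal complement. The new component of the answer is sent by $O$ to a uniformly random unused direction, which we sample independently. □

Put $s=3q$ and $K=d^2$. Let $t_0,\dots,t_s$ be the zeros of the Chebyshev polynomial of degree $s+1$. Let $\Sigma$ be a diagonal $d\times d$ matrix with a block of $4s$ entries equal to $t_l$ for each $l$, and zeros elsewhere. With independent Haar orthogonal matrices $O$ and $O'$, define

$$W=O'\Sigma O'^\top,\qquad \hat A_i=\begin{pmatrix}\Gamma_i&K\Gamma_iW\\0&0\end{pmatrix},\qquad A_i=O\hat A_iO^\top.\tag{6.2}$$

Then $\|\Gamma_v\|\le\|A_v\|\le(1+K)\|\Gamma_v\|$. By Lemma 3, the matrices $\mu A_i/\lambda_0$ fall w.h.p. on the two sides of $P(\mu)$.

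Apply Lemma 4 to $O$, writing $g_j=(g_j',g_j'')$. We obtain an algorithm that makes $q$ queries to the matrices $\Gamma_i$. We regard $W$ and the $g_j$ as part of its private randomness. So is the subspace

$$U=\operatorname{range}W+\operatorname{span}(g_1',\dots,g_q'),$$

which has dimension $O(q^2)$. From now on, queries and answers refer to the $\Gamma_i$ unless stated otherwise.

**Lemma 5.** *W.h.p. the following holds for every $j$. Each vector in the span of the forward queries made up to time $j$ has the form $z+u+y$, where $z$ is in the span of the forward answers received before time $j$, $u\in U$, and $\|y\|\le\|u\|/d$.*

*Proof.* A query to $\hat A_i$ has the form $(z,0)+(y,KWy)+(g',g'')$. Here $z$, $y$ and $(g',g'')$ are combinations of earlier forward answers, earlier backward answers and the $g_j$, respectively. The resulting forward query to $\Gamma_i$ is $z+y+u$, with

$$u=K^2W^2y+KWg''+g'\in U.$$

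Linear combinations of such queries have the same form. It remains to bound $y$.

Fix everything except $O'$. The run uses $W$ only through $q$ products, and every backward answer is among the vectors submitted to $W$. Apply Lemma 4 to $O'$ and the pair $(0,\Sigma)$, first submitting the $2q$ vectors $g_j',g_j''$ to the zero matrix. We obtain independent standard Gaussian vectors $h_1,\dots,h_s$ such that

$$O'^\top y=\sum_ap_a(\Sigma)h_a,\qquad O'^\top u=\sum_aP_a(\Sigma)h_a.$$

Here $p_a,P_a$ are polynomials of degree at most $s$, and $P_a(t)-K^2t^2p_a(t)$ is affine in $t$.

Let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]$. Taylor's formula and Markov's inequality for polynomials give $K^2\|p_a\|_\infty\le\frac12s^4\|P_a\|_\infty$. The discrete orthogonality of Chebyshev polynomials gives $\|P_a\|_\infty^2\le2\sum_lP_a(t_l)^2$.

By (2.1), w.h.p. each of the $s+1$ blocks of size $4s\times s$ of $(h_1,\dots,h_s)$ has least singular value at least 1. Also $\sum_a\|h_a\|^2\le2sd$ w.h.p. On this event, for all choices of the polynomials,

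$$\|u\|^2\ge\sum_{a,l}P_a(t_l)^2,\qquad \|y\|^2\le2sd\sum_a\|p_a\|_\infty^2.$$

Hence $\|y\|\le s^{9/2}\sqrt d\,K^{-2}\|u\|\le\|u\|/d$. □

We now describe the answers explicitly. Give a forward query to $\Gamma_i$ the label $i$, and a backward one the label $\bar i$. Put $\Gamma_{\bar i}=\Gamma_i^\top$, $D_{\bar i}=D_i^\top$ and $\bar{\bar i}=i$. After orthonormalizing, and dropping redundant queries, we may assume that the queries with each label are orthonormal. Let $x_j$ be the $j$th query and $a_j$ its label.

The run can be generated from vectors

$$\xi_j=b\,ZD_{a_j}Z^\top x_j+\text{an independent }N(0,I/d)\text{ vector}\tag{6.3}$$

by the rule

$$\Gamma_{a_j}x_j=\xi_j+\sum_{k<j,\ a_k=\bar a_j}\langle\xi_k,x_j\rangle x_k-\sum_{k<j,\ a_k=\bar a_j}\langle\xi_j,x_k\rangle x_k.\tag{6.4}$$

Indeed, orthogonally to the $x_k$ in these sums, the answer has the conditional distribution of $\xi_j$. Its component along such an $x_k$ is $\langle\Gamma_{a_k}x_k,x_j\rangle$. This equals $\langle\xi_k,x_j\rangle$, because $\Gamma_{a_k}x_k-\xi_k$ is a combination of earlier queries with label $a_j$.

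The rule (6.4) does not involve $b$. It therefore suffices to show that the sequence $(\xi_j)$ does not reveal $b$.

Let $\Psi$ be the matrix that lists, for each $j$ in turn, the normalized component of $x_j$ orthogonal to the preceding columns (if nonzero), and then $\xi_j$. It has $R\le2q$ columns. Let $\Xi$ consist of all the $\xi_j$, let $\Xi_-$ consist of those with backward labels, and let $\Xi_{\bar i}$ consist of those with label $\bar i$.

**Lemma 6.** *Let $b=0$. W.h.p. $\|\Psi^\top\Psi-I\|\le\tau$, and $\|\Xi_-^\top x\|=O(q^{3/2}\tau)$ for all unit vectors $x$ in the span of the forward queries.*

*Proof.* Each $\xi_j$ is independent of the past and of $U$. Hence $\mathbb E\|\Psi^\top\Psi-I\|_F^2=O(q^2/d)$. The matrix whose columns are the last sums in (6.4) has expected squared Frobenius norm at most $q^2/d$. By (2.1), the restriction of $\Xi^\top$ to $U$ has norm $O(q/\sqrt d)$ w.h.p. In view of (6.1), we may assume that these three norms are at most $\tau$, and that the conclusion of Lemma 5 holds.

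Fix $j$. Following the three terms of (6.4), write the matrix of forward answers before time $j$ as $\Xi_++V-V'$. Put $\nu_j=\|V\|_F$, and suppose that $\nu_j\le\sqrt\tau$. By Lemma 5, a unit vector in the span of the forward queries up to time $j$ has the form

$$x=(\Xi_++V-V')\alpha+u+y,\qquad \|y\|\le\|u\|/d.$$

This implies $\|u\|=O(1+\|\alpha\|)$. Multiplying by $\Xi_+^\top$ gives $\|\Xi_+^\top x-\alpha\|=O(\sqrt\tau)(1+\|\alpha\|)$. Thus $\alpha$ and $u$ are bounded, and $\alpha=\Xi_+^\top x+O(\sqrt\tau)$. Multiplying by $\Xi_-^\top$ now gives

$$\Xi_-^\top x=\Xi_-^\top V\,\Xi_+^\top x+O(\tau).\tag{6.5}$$

Let $X_i$ consist of the queries with label $i$ up to time $j$. Queries with a common label are orthonormal, so (6.4) and (6.5) yield

$$\nu_{j+1}\le\Big(\sum_i\|\Xi_{\bar i}^\top X_i\|_F^2\Big)^{1/2}\le\|\Xi_-^\top V\,\Xi_+^\top\|_F+O(\sqrt q\,\tau)\le(1+\tau)\nu_j+O(\sqrt q\,\tau).$$

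The constants do not depend on $j$. Starting from $\nu_1=0$, we get $\nu_j=O(q^{3/2}\tau)$ throughout. This is $o(\sqrt\tau)$ by (6.1), which justifies the induction. The claim now follows from (6.5). □

**Theorem 4.** *Let $m\ge2$ and $1/\sqrt m<\mu<1$. Every randomized algorithm that solves $P(\mu)$ by forward and backward queries makes $\Omega(n^{1/8})$ queries.*

*Proof.* Otherwise $q=o(d^{1/8})$ along a subsequence of dimensions, and the preceding lemmas apply. We work under $b=0$ and bound the likelihood ratio of the two runs from below.

**1. The amplification is polynomial.** Write $x_j=\Psi c_j$. For each label $a$, let $C_a$ be the $R\times R$ matrix that has the column $c_j$ at the position of $\xi_j$ whenever $a_j=a$, and zeros elsewhere. These matrices are strictly upper triangular and independent of $w$. As in Section 5, $\sum_aC_a^\top C_a\preceq(1-\tau)^{-1}I$. Put

$$\mathcal F_+(S)=\sum_iD_iSC_i,\qquad \mathcal F_-(S)=\sum_iD_i^\top SC_{\bar i},\qquad \mathcal F=\mathcal F_++\mathcal F_-.$$

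Then $\mathcal F$ is nilpotent and $\|\mathcal F\|=O(1)$.

For a unit vector $\alpha$, the vector $x=\Psi C_i\alpha$ is a combination of forward queries with $\|x\|\le1$, and $C_i\alpha=\Psi^\top x+O(\tau)$. The matrices $C_{\bar k}$ read only the coordinates at the positions of $\Xi_-$. So Lemma 6 gives $\|C_{\bar k}C_i\|=O(q^{3/2}\tau)$, and hence $\|\mathcal F_+\mathcal F_-\|=O(q^{3/2}\tau)$. Now

$$I-\mathcal F=(I-\mathcal F_+)(I-\mathcal F_-)-\mathcal F_+\mathcal F_-.$$

By Lemma 1, the inverse of the first term has Frobenius norm $O_P(Tq)$. Since $Tq^{5/2}\tau\to0$, a Neumann series gives

$$\|(I-\mathcal F)^{-1}\|_F=O_P(Tq).\tag{6.6}$$

**2. The likelihood ratio.** Fix the private randomness, the word $w$ and the observed vectors $\xi_j$. By (6.3), the likelihood ratio of $b=1$ to $b=0$ is $\mathbb E_Z\Lambda$, where

$$\ln\Lambda=\langle S,\mathcal FS\rangle-\tfrac12\|Z\,\mathcal FS\|_F^2,\qquad S=\sqrt d\,Z^\top\Psi.$$

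In this expectation, the rows of $S$ are independent $N(0,\Psi^\top\Psi)$ vectors.

Restrict the expectation to $\|S\|_F^2\le q^3$. There the density of $S$ differs from the standard Gaussian density by a factor $\exp O(\tau q^3+\tau TR)=1+o(1)$.

The component $Z^\perp$ of $Z$ orthogonal to the range of $\Psi$ is independent of $S$, and $\|Z^\perp\|^2\le1+\tau$ w.h.p. Restrict to this event as well. Then $\|Z\|^2\le1+\tau+2q^3/d=1+O(\tau)$, so

$$\ln\Lambda\ge\langle S,\mathcal FS\rangle-\tfrac12\|\mathcal FS\|_F^2-o(1).$$

Completing the square, we obtain

$$\mathbb E_Z\Lambda\ge(1-o(1))\int_{\|S\|_F^2\le q^3}(2\pi)^{-TR/2}e^{-\|S-\mathcal FS\|_F^2/2}\,dS.$$

Since $\mathcal F$ is nilpotent, $\det(I-\mathcal F)=1$. The integral is therefore the probability that $\|(I-\mathcal F)^{-1}S_0\|_F^2\le q^3$ for a standard Gaussian matrix $S_0$. This is at least $1-\|(I-\mathcal F)^{-1}\|_F^2/q^3$, which tends to 1 in probability by (6.6).

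The total variation distance between the two joint laws is the expectation, under $b=0$, of $\max(0,1-\mathbb E_Z\Lambda)$. It tends to zero, so the algorithm fails. □

## 7. Discussion

Within the matrix-vector model, the theorems answer the question about Kronecker powers raised in [6]. The $l$th bound of that paper for general matrices has quality $m^{-1/(2l)}$. For $l\ge2$, an estimate of this bound with any fixed quality above $m^{1/(2l)-1/2}$ would solve $P(\mu)$ for some $\mu>1/\sqrt m$. Such an estimate therefore needs $\Omega(n)$ forward queries, or $\Omega(n^{1/8})$ queries of both kinds. In contrast, Theorem 1 nearly attains the guarantee (1.1) of the first lifting with logarithmically many queries, provided the transient growth is polynomial.

The matrices (5.1) are easy to analyze once they are known. Rescaling the off-diagonal block shows that their ellipsoidal bound equals their joint spectral radius. So Theorem 3 also applies to the estimation of the ellipsoidal bound.

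Some transient growth is necessary for Theorem 4. If $n^3$ is replaced by a constant $\kappa$, one can fix $k$ with $\kappa\mu^k<1/2$ and estimate the norms of all products of length $k$ by the power method. This takes $O(\ln n)$ forward and backward queries for every fixed $\mu<1$.

We have not determined the cost when $\mu$ equals the threshold, and we do not expect the exponent $1/8$ to be the best possible. Our bounds also say nothing about the running time of algorithms that are given the entries. It would be interesting to know whether such algorithms can exceed the quality $1/\sqrt m$ in nearly linear time for sparse matrices.
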